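# Minibatch Zeroth-Order SGD Is Inherently Private When Gradients Are Diverse

Claude

*Autonomous unpublished manuscript*

## Abstract

Private zeroth-order (ZO) methods add Gaussian noise to an estimator that is already random. Gupta, Razaviyayn and Sharan showed that this noise cannot be removed in the worst case, using a dataset on which every gradient vanishes. We show that it can be removed when the per-record gradients are *diverse*: their mean squared distance from every subspace of logarithmic dimension is at least $\sigma^2$. Unmodified two-point ZO-SGD with Poisson batches of polylogarithmic size then protects every record against arbitrary replacement, in exact arithmetic and with all iterates published. After $E$ epochs on $n$ records with gradient norms at most $L$, its privacy parameter is, to leading order, that of a Gaussian mechanism with $\mu=2(L/\sigma)\sqrt{E/n}$. Both this value and our threshold on the dimension are sharp. Diversity of the population suffices, even for overparameterized models. When $\sigma\asymp L$, the algorithm matches the optimal private convex rate up to logarithmic factors, with no clipping and no added noise.

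## 1 Introduction

Zeroth-order SGD fine-tunes a large model with two forward passes per step (Malladi et al., 2023). Each step draws a minibatch and a Gaussian direction, then moves along that direction in proportion to a loss difference. Tang et al. (2024) and Zhang et al. (2024) made this method differentially private (DP) by clipping and perturbing the loss differences. Both asked whether the method's own randomness already provides privacy, and an audit by Tang et al. suggested that it does.

Gupta et al. (2025) proved that the answer is negative in the worst case. In each of their counterexamples, one dataset has an identically zero loss, so the algorithm never moves. This does not explain the audit, and it leaves the question open for ordinary data.

> **Open Problem:** On which datasets is unmodified ZO-SGD private, and how private is it?

Our **contributions** are the following.

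1. We prove that the entire trajectory is private for as long as the gradients are diverse (Theorem 4.1). The loss may be nonconvex and the replaced record is arbitrary. The required rank and batch size grow only logarithmically with the dimension $d$, and the privacy parameter does not depend on $d$.
2. We show that a sample from a diverse population stays diverse during training, even when $d\gg n$ (Theorem 4.2). If randomization of the loss, such as dropout, supplies the diversity, the algorithm is DP on all datasets (Corollary 4.3).
3. We show that this privacy comes with the same convergence rates, up to logarithms, as methods that add noise (Corollary 4.4).
4. We prove matching lower bounds for the privacy parameter and for the admissible dimension (Theorems 4.5 and 4.6).

The mechanism is as follows. An update reveals its direction, and with it a random subset sum of $n$ directional derivatives. The unknown length of the Gaussian direction blurs this sum by a relative amount of about $d^{-1/2}$, which is far too little to hide a record. However, diverse gradients produce subset sums that are spaced much more finely than this blur. The observer therefore sees a smooth density, and the *whole variance of the minibatch* acts as Gaussian noise. First-order SGD can have no privacy at all on the same data.

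### 1.1 Related Work and Existing Results

**Inherent privacy of ZO methods.** The closest positive result is by Wang and Tang (2026). They use exact directional derivatives along directions drawn uniformly from a ball, and obtain privacy when neighboring gradients are relatively close. Their one-step likelihood ratio is a $(d/2)$-th power, so it is small only when the gradients agree to a precision polynomial in $1/d$. We allow the replaced record to change a sampled gradient by $2L$, and we treat the usual finite differences with Gaussian directions. Gratton et al. (2022) argued for inherent privacy of ZO-ADMM through a Gaussian approximation whose error is not included in the guarantee. Hu et al. (2026) study related random projections for LoRA. Chien et al. (2026) prove hidden-state amplification for ZO methods with added noise. Ertan et al. (2026) modify the updates and use a different notion, PAC privacy.

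**Techniques.** Using the variance of a sum in place of added noise goes back to noiseless privacy (Bhaskar et al., 2011), where the observer is uncertain about the other records. Our observer knows them all. Hyland and Tople (2019) examined the privacy of SGD's own randomness empirically. Lemma 3.5 is a real-valued analogue of the near-uniformity of random subset sums (Impagliazzo and Naor, 1996), and Lemma B.1 uses classical exponential tilting (Richter, 1957). Theorem 4.2 draws on the principle that privacy implies generalization (Dwork et al., 2015), on propose-test-release (Dwork and Lei, 2009), and on a mixture decomposition like that of Balle et al. (2019).

## 2 Problem Setting and Preliminaries

**Notation.** Norms are Euclidean and logarithms are natural. We write $\mathbf e_j$ for a standard basis vector, $\{v\}_j$ for a coordinate, $\Pi_{\mathcal C}$ for projection, and TV for total variation distance.

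**Problem Setting.** A dataset is a tuple $X=(x_1,\dots,x_n)$ from a standard Borel space. The objective is $\mathcal L(w)=\frac1n\sum_i\ell(w;x_i)$ on a closed convex set $\mathcal C\subseteq\mathbb R^d$. Each $\ell(\cdot;x)$ has a $\beta$-Lipschitz gradient on $\mathbb R^d$, and $\|\nabla\ell(w;x)\|\le L$ for $w\in\mathcal C$.

**Definition 2.1** (Dwork et al., 2006). Two laws $P,P'$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(O)\le e^\varepsilon P'(O)+\delta$ and $P'(O)\le e^\varepsilon P(O)+\delta$ for all events $O$. Datasets are *neighbors* if they differ in one position. An algorithm is *$(\varepsilon,\delta)$-DP* if its outputs on all neighbors are $(\varepsilon,\delta)$-indistinguishable.

**ZO Stochastic Gradient Descent.** For $Z\sim\mathcal N(0,I_d)$, the standard two-point estimators are
$$\mathrm{SPSA}_\xi(f,w)=\frac{f(w+\xi Z)-f(w-\xi Z)}{2\xi}Z,\qquad \mathrm{FD}_\xi(f,w)=\frac{f(w+\xi Z)-f(w)}{\xi}Z.$$
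For $\xi=0$, both mean $\langle\nabla f(w),Z\rangle Z$. Fix a sampling rate $q\in(0,1/2]$. The expected batch size is $b=qn$, and $T$ steps make $E=qT$ epochs.

> **Algorithm 1 (ZO-SGD).** Start at a data-independent $w_0\in\mathcal C$. For $t=1,\dots,T$:
>
> 1. Put each index in $B_t$ independently with probability $q$.
> 2. Let $U_t$ be the SPSA or FD estimate for $\sum_{i\in B_t}\ell(\cdot;x_i)$ at $w_{t-1}$.
> 3. Set $w_t=\Pi_{\mathcal C}(w_{t-1}-\eta U_t/b)$.

The observer sees the *transcript* $(w_0,U_1,\dots,U_T)$ exactly, and hence every iterate. As usual in DP, the random seeds are not published.

## 3 Privacy of Minibatch Zeroth-Order Oracles

We first define the property that the counterexamples of Gupta et al. lack.

**Definition 3.1.** Let
$$\tau_r(w;X)=\min_{\dim V\le r}\ \frac1n\sum_{i=1}^n\operatorname{dist}\big(\nabla\ell(w;x_i),V\big)^2,$$
where $V$ ranges over linear subspaces. The dataset is *$(r,\sigma)$-diverse at $w$* if $\tau_r(w;X)\ge\sigma^2$.

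Equivalently, $\tau_r$ is the trace of the gradients' second-moment matrix with its $r$ largest eigenvalues removed.

Throughout, $r\ge3$ is an integer, $0<\sigma\le L$, $\varepsilon>0$ and $0<\delta<1/3$. Put
$$\Lambda=\varepsilon+\log\frac{nT}{\delta},\qquad N=e^\Lambda,\qquad \mu^2=\frac{4r}{(r-2)(1-q)}\cdot\frac{L^2}{\sigma^2}\cdot\frac En .$$
Our hypothesis, for a large constant $C$, is
$$H:=\frac r2\log\frac{b\sigma^4}{Cr\Lambda L^4}\ \ge\ \frac12\log d+C\Lambda,\qquad 0\le\beta\xi\le\frac{L}{db^2}.\tag{1}$$
One can read $H$ as the entropy available in the batch gradient, and $\frac12\log d$ as the amount the observer can resolve. The first inequality holds, for example, when
$$r=\lceil\log d+2C\Lambda\rceil,\qquad b\ge eCr\Lambda(L/\sigma)^4.\tag{2}$$

The next theorem says that one oracle call behaves like a Gaussian mechanism.

**Theorem 3.2.** *For every $\zeta\in(0,1]$ there is $C=C(\zeta)\ge1/\zeta$ such that (1) implies the following. Let $X,X'$ be neighbors, with $X$ $(r,\sigma)$-diverse at $w\in\mathcal C$. There are mutually absolutely continuous laws $P,P'$ and a map $\Phi$ such that:*

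1. *The laws of the update at $w$ on $X$ and $X'$ are within TV distance $N^{-2}$ of the images of $P$ and $P'$ under $\Phi$, respectively.*
2. *For $0\le\lambda\le1/(\zeta q)$,*
$$\mathbb E_P\Big[\Big(\frac{dP}{dP'}\Big)^{\lambda}\Big]\le\exp\Big((1+\zeta)\lambda(1+\lambda)\frac{\mu^2}{2T}\Big),$$
*and the same holds with $P$ and $P'$ exchanged.*

The proof rests on three lemmas, which assume the hypotheses of the theorem. Rescale so that $L=1$, and let the datasets differ in position $n$. Let $a_i(z)$ be the scalar finite difference of $\ell(\cdot;x_i)$ at $w$ in direction $z$, and let $a_n'(z)$ be that of the replacement. On $X$ the update is $S(Z)Z$, where $S(z)=\sum_{i\in B}a_i(z)$. On $X'$, replace $a_n$ by $a_n'$. Define
$$A=4\sqrt\Lambda,\qquad \mathbb B=\{z:\|z\|^2\le bd\},\qquad \mathcal E=\{z\in\mathbb B:|a_1(z)|,\dots,|a_n(z)|,|a_n'(z)|\le A\},$$
$$\psi_z(\theta)=\exp\Big(-\frac{q(1-q)}2\sum_{i<n}\big(1-\cos(\theta a_i(z))\big)\Big).$$
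By Lemma A.1, $\psi_z$ bounds the modulus of the characteristic function of $S(z)$ on either dataset. Diversity makes it small on average at every high frequency.

**Lemma 3.3.** *For $|\theta|\ge1/A$, we have $\mathbb E[\psi_Z(\theta)\mathbf 1_{Z\in\mathcal E}]\le e^{-H}$.*

Let $\nu\sim\mathcal N(0,1)$ be independent of everything else. The random length of $Z$ conceals a very small perturbation of $S$.

**Lemma 3.4.** *Let $\gamma_0=N^{-12}/\sqrt d$. On either dataset, $S(Z)Z$ and $(S(Z)+\gamma_0\nu)Z$ are within TV distance $O(N^{-3})$.*

Because the subset sums are dense, the perturbation can be enlarged to a size that does not depend on $d$.

**Lemma 3.5.** *Let $\gamma=N^{-2}$. On either dataset, $(Z,S(Z)+\gamma_0\nu)$ and $(Z,S(Z)+\gamma\nu)$ are within TV distance $O(N^{-3})$.*

Finally, a local limit theorem controls the logarithmic derivative of the density of $S(z)+\gamma\nu$, as if it were Gaussian with the full minibatch variance. The variable $\nu$ appears only in the analysis. Appendix B gives the proofs.

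## 4 Privacy of ZO SGD

We now pass from one update to a whole run. A run *exits* if $X$ fails to be $(r,\sigma)$-diverse at some $w_t$ with $t<T$. Its *$X$-stopped transcript* is $(w_0,U_1,\dots,U_t)$ for the first such $t$, and is the full transcript if there is none.

**Theorem 4.1 (Main theorem).** *Let $\zeta\in(0,1]$. Assume (1) with $C=C(\zeta)$, and*
$$\varepsilon\ \ge\ (1+\zeta)\Big(\frac{\mu^2}2+\mu\sqrt{2\log(2/\delta)}\Big)+\zeta q\log(2/\delta).\tag{3}$$
*For all neighbors $X,X'$, the $X$-stopped transcripts of Algorithm 1 on $X$ and on $X'$ are $(\varepsilon,\delta)$-indistinguishable. If the run on $X$ exits with probability $p$, the full transcripts are $(\varepsilon,\delta+e^\varepsilon p)$-indistinguishable.*

*Proof.* Until the stopping time, replace each update by the image under $\Phi$ of a draw from the law $P$ or $P'$ of Theorem 3.2 at the current iterate. This changes each stopped transcript by at most $TN^{-2}$ in TV.

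Let $\Xi$ be the log-likelihood ratio of the two sequences of draws. Conditioning step by step gives, under the first law,
$$\mathbb E e^{\lambda\Xi}\le\exp\big((1+\zeta)\lambda(1+\lambda)\mu^2/2\big).$$
Take $\lambda=\min\{\sqrt{2\log(2/\delta)}/\mu,\ 1/(\zeta q)\}$. By (3),
$$\varepsilon\ge(1+\zeta)(1+\lambda)\mu^2/2+\lambda^{-1}\log(2/\delta),$$
so Markov's inequality gives $\mathbb P[\Xi>\varepsilon]\le\delta/2$. The same holds in the other direction. The modified runs are therefore $(\varepsilon,\delta/2)$-indistinguishable. Undoing the replacement adds at most $(1+e^\varepsilon)TN^{-2}\le\delta/2$.

For an event $O$ of full transcripts, both $O\setminus\{\text{exit}\}$ and $O\cup\{\text{exit}\}$ are determined by the stopped transcript. Applying the first claim to the former bounds $\mathbb P_X(O)$, and applying it to the latter bounds $\mathbb P_{X'}(O)$. ∎

The proof uses only that $w_t\in\mathcal C$ is a function of the transcript so far. It therefore covers step-size schedules, momentum and weight decay. The loss may also depend on the step and on the record's index.

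Diversity concerns the empirical gradients at data-dependent points. An overparameterized model can have points where all these gradients nearly vanish, so uniform convergence cannot establish it.

> *Does a sample from a diverse population remain diverse along the run?*

It does. Diversity up to time $t-1$ makes $w_t$ private, and a private point cannot fit the sample well enough to destroy its diversity.

**Theorem 4.2.** *Assume (1), (3) and $\varepsilon\le1$. Let $\mathcal P$ be a distribution such that*
$$\mathbb E_{x\sim\mathcal P}\operatorname{dist}(\nabla\ell(w;x),V)^2\ge25\sigma^2\qquad\text{for all }w\in\mathcal C,\ \dim V\le r.$$
*For any $\alpha\in(0,1)$, with probability at least $1-\alpha$ over $X\sim\mathcal P^n$, the full transcript on $X$ is $(\varepsilon,12nT\delta/\alpha)$-indistinguishable from the full transcript on every neighbor of $X$.*

The proof is in Appendix C.1. The replacement may depend on $X$ and need not lie in the support of $\mathcal P$. Since $\delta$ enters (1) and (3) logarithmically, absorbing the factor $12nT/\alpha$ costs only logarithms.

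For example, consider logistic regression with features uniform on the unit sphere, where each label has conditional probability at least $p_0$. For every $w$ and feature $u$, one label gives a gradient $cu$ with $|c|\ge1/2$. The expectation above is then at least $\frac{p_0}4(1-r/d)$ on all of $\mathbb R^d$. This holds even when $d\gg n$ and the sample is separable.

For randomized losses, no assumption on how the data were generated is needed.

**Corollary 4.3.** *Suppose the loss is $\ell(w;x,\omega)$, where $\omega$ is drawn independently for each record and step and is shared by the two evaluations. Assume (1), (3), and*
$$\mathbb E_\omega\operatorname{dist}(\nabla\ell(w;x,\omega),V)^2\ge3\sigma^2\qquad\text{for all }x,\ w\in\mathcal C,\ \dim V\le r.$$
*Then the full transcript is $(\varepsilon,2\delta)$-DP.*

*Proof.* The iterate $w_{t-1}$ is independent of the draws of $\omega$ at step $t$. By Lemma A.3 and (4) below, diversity fails at that step with probability at most $1/N$. Apply Theorem 4.1 conditionally on all the draws of $\omega$, then average. The additional error is at most $e^\varepsilon T/N\le\delta$. ∎

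One example is logistic regression on a ball of radius $R$ about the origin, with features in $\{\pm d^{-1/2}\}^d$ and each coordinate dropped with probability $1/2$. The masked feature has covariance $I_d/(4d)$, so the expectation is at least $(1-r/d)/(4(1+e^R)^2)$.

> *Does the algorithm stay private long enough to optimize well?*

**Corollary 4.4.** *Let $\xi=0$, $\varepsilon\le1$ and $\sigma=\Theta(L)$. Suppose $n\varepsilon$ exceeds a suitable polynomial in $\log(nd/\delta)$. Conditions (1) and (3) hold for some polylogarithmic $r,b$ and some $T=\widetilde\Theta(n^2\varepsilon^2)$. With these parameters and a suitable step size:*

1. *If $\mathcal L$ is convex and $\mathcal C$ has diameter $R$, the average iterate has expected excess loss $\widetilde O\big(RL\sqrt d/(n\varepsilon)\big)$.*
2. *If $\mathcal C=\mathbb R^d$, $\nabla^2\mathcal L\preceq Q$ for a fixed $Q\succeq0$, and $\mathcal L(w_0)-\inf\mathcal L\le\Delta$, a uniformly chosen iterate $w$ satisfies $\mathbb E\|\nabla\mathcal L(w)\|^2=\widetilde O\big(L\sqrt{\Delta\operatorname{tr}Q}/(n\varepsilon)\big)$.*

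*Proof.* Take $\zeta=1$, use (2), and note that $\mu^2=\Theta(bT/n^2)$. The estimate $\hat g=U_t/b$ is unbiased. The normalized batch gradient has second moment at most $2L^2$, and
$$\mathbb E[\langle g,Z\rangle^2Z^\top QZ]=\|g\|^2\operatorname{tr}Q+2g^\top Qg.$$
Hence $\mathbb E[\hat g^\top Q\hat g]\le6L^2\operatorname{tr}Q$ for every $Q\succeq0$. For the iterates $w_0,\dots,w_{T-1}$, telescoping the squared distance to a minimizer bounds the first quantity by $R^2/(2\eta T)+3\eta dL^2$. Telescoping $\mathcal L$ bounds the second by $\Delta/(\eta T)+3\eta L^2\operatorname{tr}Q$. Optimize $\eta$. ∎

The first rate is the worst-case optimal rate for private convex optimization (Bassily et al., 2014). The second is the dimension-free rate that Zhang et al. (2024) obtain with clipping and noise.

> *Can the privacy parameter or the condition on the dimension be improved?*

Both lower bounds use $\ell(w;x)=\langle x,w\rangle$ with $\|x\|\le L$, $\mathcal C=\mathbb R^d$ and $w_0=0$. They are proved in Appendix C.

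**Theorem 4.5.** *Let $x_1,\dots,x_{n-1}$ be orthogonal to $\mathbf e_d$, with $\sum_{i<n}x_i=0$ and $\sum_{i<n}\|x_i\|^2=ns^2$. Consider the neighbors with $x_n=\pm L\mathbf e_d$. Suppose that*
$$T\to\infty,\qquad \frac{bs^2}{L^2}\to\infty,\qquad \frac{4L^2E}{(1-q)s^2n}\to\mu_*^2.$$
*Then a common multiple of $\{w_T\}_d$ converges in law to $\mathcal N(\pm\mu_*/2,1)$.*

For instance, take the records $\pm L\mathbf e_j$ for $j<d=(n+1)/2$, with $r=\lceil\log^2n\rceil$ and $b=\sqrt n$. Then (1) holds with $\sigma/s\to1$, and $\mu\to\mu_*$. The least valid $\varepsilon$ for the two limiting Gaussians is asymptotic to $\mu_*\sqrt{2\log(1/\delta)}$ as $\delta\to0$. Thus the leading term of (3) is optimal, including its constant, even if only the last iterate is released.

**Theorem 4.6.** *Let $L=1$, $b=\sqrt n$ and $T=n\to\infty$. Let $k$ divide $n$, with $k\to\infty$ and $k=n^{o(1)}$. Let $X$ contain $n/k$ copies of each of $\mathbf e_1,\dots,\mathbf e_k$, and fix $\kappa\in(0,1)$.*

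1. *If $k<d\le b^{(1-\kappa)k}$, then for large $n$ the transcript on $X$ is $(n^{-1/5},n^{-2})$-indistinguishable from that on every neighbor.*
2. *If $d\ge b^{(1+\kappa)k}$, then for some neighbor the TV distance between the transcripts tends to $1$.*

In this family $H=(1-o(1))\frac k2\log b$, so the coefficient $\frac12$ in (1) is exact.

The random length of the direction is also essential. On the datasets of Theorem 4.5, first-order SGD reveals $x_n$ the first time it is sampled. So does ZO-SGD with directions uniform on the sphere of radius $\sqrt d$. There, the identity $\|U\|^2=d\langle G,U\rangle$ almost surely identifies the batch gradient $G$ among its finitely many possible values. Wang and Tang (2026) noted this obstruction for deterministic gradients.

## 5 Conclusion and Open Problems

Gradient diversity of logarithmic rank makes unmodified minibatch ZO-SGD private for order $n\varepsilon^2\sigma^2/(L^2\log(1/\delta))$ epochs when $\varepsilon\le1$ and the sampling rate is small. Some condition on the data or loss is unavoidable by Gupta et al. (2025). Our constant $C$ is large and we have not optimized it, so the theorems do not yet give numerical guarantees for practical runs. Three questions remain.

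1. Does the same guarantee hold for shuffled batches?
2. What is the threshold when many directions share one batch?
3. Can diversity be certified cheaply from forward passes, with constants small enough for a privacy accountant?

## Appendix A: Useful Inequalities

**Lemma A.1.** *If $I\sim\mathrm{Bernoulli}(p)$, then $|\mathbb Ee^{\mathrm ixI}|\le e^{-p(1-p)(1-\cos x)}$. If $p=qe^t/(1-q+qe^t)$, then $e^{-|t|}\le\frac{p(1-p)}{q(1-q)}\le e^{|t|}$.*

*Proof.* The squared modulus is $1-2p(1-p)(1-\cos x)$. Also $\frac d{dt}\log(p(1-p))=1-2p\in[-1,1]$. ∎

**Lemma A.2.** *Let $\Gamma\succeq0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with $\sum_{j>r}\lambda_j\ge v_0>0$. For a unit vector $u$, both $\mathbb E[1/Z^\top\Gamma Z]$ and $\mathbb E[\langle u,Z\rangle^2/Z^\top\Gamma Z]$ are at most $r/((r-2)v_0)$.*

*Proof.* Put $m=v_0/r$. We claim that $\det(I+2s\Gamma)\ge(1+2sm)^r$ for $s\ge0$. If $\lambda_r\ge m$, the first $r$ factors suffice. Otherwise, concavity gives $\log(1+2s\lambda_j)\ge(\lambda_j/m)\log(1+2sm)$ for $j>r$, and we sum. Now
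$$\mathbb E\big[\langle u,Z\rangle^2e^{-sZ^\top\Gamma Z}\big]=\frac{u^\top(I+2s\Gamma)^{-1}u}{\sqrt{\det(I+2s\Gamma)}}\le\mathbb Ee^{-sZ^\top\Gamma Z}\le(1+2sm)^{-r/2}.$$
Integrate over $s\ge0$. ∎

**Lemma A.3.** *Let $y_1,\dots,y_n$ be independent, with $\|y_i\|\le1$ and $\mathbb E\operatorname{dist}(y_i,V)^2\ge3\sigma^2$ whenever $\dim V\le r$. If $n\sigma^4\ge4r$, then*
$$\mathbb P\Big[\min_{\dim V\le r}\frac1n\sum_i\operatorname{dist}(y_i,V)^2<2\sigma^2\Big]\le e^{-n\sigma^4/2}.$$

*Proof.* Let $\Sigma=\frac1n\sum_iy_iy_i^\top$. The minimum equals $\operatorname{tr}\Sigma-\max_V\langle\Pi_V,\Sigma\rangle$. Since $\|\Pi_V\|_F\le\sqrt r$, its mean is at least
$$3\sigma^2-\sqrt r\,\mathbb E\|\Sigma-\mathbb E\Sigma\|_F\ge3\sigma^2-\sqrt{r/n}\ge\tfrac52\sigma^2.$$
Changing one vector changes the minimum by at most $1/n$. McDiarmid's inequality gives the claim. ∎

## Appendix B: Proofs of Section 3

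We take $L=1$ and $C$ large. Constants in $O(\cdot)$ are absolute. In this appendix, $o(1)$ tends to zero as $C\to\infty$ with $\zeta$ fixed, uniformly in all other parameters. Since $\Lambda>1$ and $\log x\le x$, condition (1) implies
$$N\ge n\ge b\ge b\sigma^4\ge\max\{Cr\Lambda,\ 2C^2\Lambda^2\},\qquad e^{-H}\le N^{-C}/\sqrt d.\tag{4}$$
In particular, $A^2\le N$.

Write $g_i=\nabla\ell(w;x_i)$ and $a_i(z)=\langle g_i,z\rangle+h_i(z)$. For either estimator, $h_i$ and $\nabla h_i$ vanish at $0$, and $\nabla h_i$ is $\beta\xi$-Lipschitz. Hence, on $\mathbb B$,
$$|h_i|\le1/b,\qquad\|\nabla h_i\|\le\beta\xi\sqrt{bd}\le b^{-3/2}.\tag{5}$$
The same holds for the replacement record. Gaussian concentration gives
$$\mathbb P[\|Z\|>\sqrt{bd}-1]\le e^{-b/8}\le N^{-3},\qquad \mathbb P[|\langle g_i,Z\rangle|>3\sqrt\Lambda]\le2N^{-9/2}.$$
A union bound yields $\mathbb P[Z\notin\mathcal E]=O(N^{-3})$.

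### B.1 Proof of Lemma 3.3

**Choosing groups.** Suppose at most $n\sigma^2/2$ indices have been deleted, including $n$. For every $V$ of dimension at most $r$, the remaining squared distances to $V$ sum to at least $n\sigma^2/2$. So some remaining gradient is at distance at least $\sigma/2$ from $V$.

Choose a set $J$ of $r$ remaining indices that maximizes the volume spanned by $(g_j)_{j\in J}$. This volume is positive. Each $g_j$ is at distance at least $\sigma/2$ from the span of the other $r-1$, since otherwise an exchange would increase the volume. Deleting $J$ and repeating gives
$$k=\lfloor n\sigma^2/(2r)\rfloor\ge n\sigma^2/(4r)$$
disjoint groups with this property.

**A density bound.** Fix a group $J$ and condition on the component of $Z$ orthogonal to its span. On that span, the map $Mz=(\langle g_j,z\rangle)_{j\in J}$ has $|\det M|\ge(\sigma/2)^r$. The dual basis vectors have norm at most $2/\sigma$, so $\|M^{-1}\|\le2\sqrt r/\sigma$.

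Let $a_J=(a_j)_{j\in J}$. By (4) and (5), on the corresponding convex slice of $\mathbb B$, the map $M^{-1}a_J$ differs from the identity by a map with Lipschitz constant at most $2r/(\sigma b^{3/2})\le1/2$. Thus $a_J$ is injective there, with Jacobian at least $(\sigma/4)^r$ in absolute value. The law of $a_J(Z)$, restricted to $Z\in\mathbb B$, therefore has density at most $(2\pi)^{-r/2}(4/\sigma)^r\le(2/\sigma)^r$.

**Combining the groups.** Put $s=kq(1-q)/2\ge b\sigma^2/(16r)$. The interval $[-A,A]$ is covered by at most $2A|\theta|$ periods of $\cos(\theta x)$. Using $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, we get
$$\int_{-A}^Ae^{-s(1-\cos\theta x)}dx\le\frac{8A}{\sqrt s}.$$
Drop the indices outside the groups and apply Hölder's inequality with $k$ equal exponents:
$$\mathbb E[\psi_Z(\theta)\mathbf 1_{Z\in\mathcal E}]\le\max_J\mathbb E\Big[e^{-s\sum_{j\in J}(1-\cos\theta a_j(Z))}\mathbf 1_{Z\in\mathcal E}\Big]\le\Big(\frac{16A}{\sigma\sqrt s}\Big)^r\le\Big(\frac{2^{16}r\Lambda}{b\sigma^4}\Big)^{r/2}\le e^{-H}.\qquad∎$$

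### B.2 Proof of Lemma 3.4

Let $G=\sum_{i\in B}g_i$. Lemma 3.3, applied with $\xi=0$, gives
$$\mathbb Ee^{-\|G\|^2/2}=\mathbb Ee^{\mathrm i\langle G,Z\rangle}=O(N^{-3}).$$
Also $\mathbb P[|B|>2b]\le e^{-b/3}$. Up to probability $O(N^{-3})$, we may therefore fix a batch with $\|G\|\ge1$ and $|B|\le2b$, and a value of $\nu$ with $|\nu|\le N$.

Define $D(z)=S(z)+\langle\nabla S(z),z\rangle$. By (5), $D(z)-2\langle G,z\rangle$ has Lipschitz constant at most $6b^{-1/2}\le1$ on $\mathbb B$. Thus $D$ is $5b$-Lipschitz there and increases at rate at least $1$ in direction $G/\|G\|$. With $\rho=N^{-3}$, this implies
$$\mathbb P[Z\in\mathbb B,\ |D(Z)|<2\rho]\le2\rho.$$
Let $\chi(z)$ be $\min\{|D(z)|/\rho-1,\ \sqrt{bd}-\|z\|\}$, clipped to $[0,1]$. Then $\mathbb P[\chi(Z)<1]=O(N^{-3})$.

Write $Z=Ru$ with $\|u\|=1$, and condition on $u$. The density $\phi$ of $R$ is unimodal and bounded by an absolute constant, so $\int|\phi'|=O(1)$. For $|s|\le N^{-11}/\sqrt d$, put $y_s(R)=R(S(Ru)+s)$. Then
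$$(S(Z)+s)Z=y_s(R)u,\qquad\partial_sy_s=R,\qquad\partial_Ry_s=D(Ru)+s.$$
On the support of $\chi$ we have $|D+s|\ge\rho/2$. The function
$$\Theta(R)=\frac{R\,\chi(Ru)\,\phi(R)}{D(Ru)+s},$$
extended by zero, is therefore Lipschitz. It vanishes at $0$ and beyond $\sqrt{bd}$. Since $\chi$ is $(5b/\rho)$-Lipschitz,
$$\int|\Theta'|=O\big(b\sqrt{bd}/\rho^2\big)=O(N^8\sqrt d).$$
For a smooth compactly supported $F$ with $|F|\le1$, integration by parts gives
$$\Big|\frac d{ds}\int F(y_s(R)u)\chi(Ru)\phi(R)\,dR\Big|=\Big|\int F(y_s(R)u)\Theta'(R)\,dR\Big|=O(N^8\sqrt d).$$
Integrate from $s=0$ to $s=\gamma_0\nu$, average over $u$, and remove the cutoff. The total error is $O(N^{-3})$, uniformly in $F$. Such test functions determine TV distance. ∎

### B.3 Proof of Lemma 3.5

For $z\in\mathcal E$, let $f_0$ and $f_1$ be the densities of $S(z)+\gamma_0\nu$ and $S(z)+\gamma\nu$. Plancherel's identity gives
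$$\|f_0-f_1\|_2^2\le\frac1{2\pi}\int\psi_z(\theta)^2\big(e^{-\gamma_0^2\theta^2/2}-e^{-\gamma^2\theta^2/2}\big)^2d\theta.$$
The range $|\theta|\le1$ contributes at most $\gamma^4$. Elsewhere the integrand is at most $\psi_z(\theta)e^{-\gamma_0^2\theta^2}$. By Lemma 3.3 and (4),
$$\mathbb E\big[\|f_0-f_1\|_2^2\mathbf 1_{Z\in\mathcal E}\big]\le\gamma^4+e^{-H}/\gamma_0\le2N^{-8}.$$
This is the only use of the term $\frac12\log d$ in (1).

On $\mathcal E$ we have $|S|\le nA\le N^2$. Each density thus has mass at most $N^{-8}$ outside $[-2N^2,2N^2]$. By Cauchy–Schwarz,
$$\|f_0-f_1\|_1\le2N\|f_0-f_1\|_2+2N^{-8}.$$
Average over $Z$ and add $\mathbb P[Z\notin\mathcal E]$. ∎

### B.4 A Local Limit Estimate

Let $v=v(z)=q(1-q)\sum_{i<n}a_i(z)^2$. Call $z\in\mathcal E$ *good* if
$$v\ge CA^2\Lambda,\qquad\int_{|\theta|\ge1/A}(1+|\theta|)\psi_z(\theta)e^{-\gamma^2\theta^2/2}d\theta\le N^{-3}.\tag{6}$$
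If the first condition fails, then $\psi_z(1/A)\ge e^{-v/(4A^2)}\ge N^{-C/4}$. The integral in the second has expectation $O(N^{4-C})$ on $\mathcal E$. Lemma 3.3 and Markov's inequality therefore show that $Z$ is good with probability $1-O(N^{-3})$.

Fix a good $z$. Let $I_i=\mathbf 1_{i\in B}$, and let $p$ be the smooth positive density of
$$W=\sum_{i<n}(I_i-q)a_i(z)+\gamma\nu.$$

**Lemma B.1.** *We have $\mathbb P[|W|>4\sqrt{\Lambda v}]\le2N^{-7}$. For $|y|\le6\sqrt{\Lambda v}$,*
$$\Big|\frac{p'(y)}{p(y)}\Big|\le(1+o(1))\frac{|y|}v+\frac{o(1)}{\sqrt v}.$$

*Proof.* Let $K(\lambda)=\log\mathbb Ee^{\lambda W}$, and consider the tilted density $\tilde p(x)=e^{\lambda x-K(\lambda)}p(x)$ for $|\lambda|\le12\sqrt{\Lambda/v}$. Under the tilt, the $I_i$ remain independent Bernoulli variables, and $\nu$ remains an independent Gaussian of variance one. By (6), $|\lambda a_i|\le12/\sqrt C$. Lemma A.1 gives $K''(\lambda)=(1+o(1))v$. Since $K(0)=K'(0)=0$, Chernoff's bound at $\lambda=\pm4\sqrt{\Lambda/v}$ proves the first claim.

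For the second, choose $\lambda$ with $K'(\lambda)=y$. It lies in the stated range and satisfies $|\lambda|\le(1+o(1))|y|/v$. We have
$$p'(y)/p(y)=-\lambda+\tilde p'(y)/\tilde p(y).$$
Let $\varphi$ be the characteristic function of $(W-y)/\sqrt v$ under the tilt. This variable is centered and has variance $1+o(1)$. Its centered non-Gaussian summands are bounded by $A/\sqrt v=o(1)$. Lyapunov's theorem gives $\varphi(t)=e^{-t^2/2}+o(1)$ on bounded intervals. Lemma A.1 also gives
$$|\varphi(\theta\sqrt v)|\le\psi_z(\theta)e^{-\gamma^2\theta^2/2}.$$

For $|t|\le\sqrt v/A$, the inequality $1-\cos x\ge x^2/3$ on $[-1,1]$ yields $|\varphi(t)|\le e^{-t^2/6}$. For the remaining frequencies, (6) and $1\le v\le N^2$ yield
$$\int_{|t|>\sqrt v/A}(1+|t|)|\varphi(t)|\,dt\le vN^{-3}=o(1).$$
Fourier inversion and dominated convergence now give
$$\sqrt v\,\tilde p(y)=\frac1{2\pi}\int\varphi(t)\,dt=\frac1{\sqrt{2\pi}}+o(1),\qquad v\,\tilde p'(y)=\frac1{2\pi}\int(-\mathrm it)\varphi(t)\,dt=o(1).\qquad∎$$

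### B.5 Proof of Theorem 3.2

Let $Y=W+I_na_n(Z)$ on $X$, and $Y=W+I_na_n'(Z)$ on $X'$. Define
$$\Phi(z,y)=\Big(y+q\sum_{i<n}a_i(z)\Big)z.$$
This map is the same for both datasets. By Lemmas 3.4 and 3.5, $\Phi(Z,Y)$ is within TV distance $O(N^{-3})$ of the true update.

Let $\mathcal G$ be the event that $Z$ is good and $|Y|\le5\sqrt{\Lambda v}$. By Lemma B.1, it has probability $1-O(N^{-3})$ on either dataset. Let $P,P'$ be the two laws of $(Z,Y)$ conditioned on $\mathcal G$. These satisfy the first claim.

**The likelihood ratio.** Before conditioning on $\mathcal G$, the density of $Y$ given $Z=z$ is
$$p_a(y)=(1-q)p(y)+qp(y-a),$$
with $a=a_n(z)$ or $a_n'(z)$. On $\mathcal G$, for all $|a|\le A$, Lemma B.1 gives
$$|\log p(y-a)-\log p(y)|\le7A\sqrt{\Lambda/v}=o(1).$$
Therefore $p_a(y)=(1+o(1))p(y-a)$, and
$$|\partial_a\log p_a(y)|=\frac{q|p'(y-a)|}{p_a(y)}\le\frac q{\sqrt v}\Big((1+o(1))\frac{|y|}{\sqrt v}+o(1)\Big).$$
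Let $\Xi_0=\log(p_{a_n}(Y)/p_{a_n'}(Y))$. Integrating in $a$ gives $|\Xi_0|\le12qA\sqrt{\Lambda/v}=o(q)$ on $\mathcal G$. For good $Z$, we have $\mathbb E[Y^2\mid Z]\le v+\gamma^2+A^2=(1+o(1))v$. Hence, on either dataset,
$$\mathbb E[\Xi_0^2\mathbf 1_{\mathcal G}]\le(1+o(1))q^2\,\mathbb E\Big[\frac{(a_n-a_n')^2}{v}\mathbf 1_{Z\text{ good}}\Big].\tag{7}$$

**Its second moment.** Put $\Gamma=q(1-q)\sum_{i<n}g_ig_i^\top$. Its eigenvalues beyond the first $r$ sum to at least
$$v_0=q(1-q)(n\sigma^2-1)=(1-o(1))q(1-q)n\sigma^2.$$
By (5), $|\sqrt v-\sqrt{Z^\top\Gamma Z}|\le b^{-1/2}$ on $\mathbb B$. Thus $Z^\top\Gamma Z=(1+o(1))v$ for good $Z$. Also $|a_n-a_n'|\le|\langle g_n-g_n',Z\rangle|+2/b$, where $\|g_n-g_n'\|\le2$. Lemma A.2 and Minkowski's inequality bound (7) by
$$(1+o(1))\frac{4rq^2}{(r-2)v_0}=(1+o(1))\frac{\mu^2}T.$$

**Its exponential moments.** The log-likelihood ratio $\Xi_1=\log(dP/dP')$ equals $\Xi_0+O(N^{-3})$. Since $q\ge1/N$ and $\mu^2/T\ge N^{-2}$, we still have
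$$|\Xi_1|=o(q),\qquad\mathbb E_P\Xi_1^2\le(1+o(1))\mu^2/T.$$
The identity $\mathbb E_Pe^{-\Xi_1}=1$ and Taylor's theorem give $\mathbb E_P\Xi_1\le(1+o(1))\mathbb E_P\Xi_1^2/2$. For $0\le\lambda\le1/(\zeta q)$ we have $\lambda|\Xi_1|=o(1)$, so
$$\mathbb E_Pe^{\lambda\Xi_1}\le1+(1+o(1))\frac{\lambda(1+\lambda)}2\,\mathbb E_P\Xi_1^2.$$
Taking $C$ large proves the second claim. The argument is symmetric in $P$ and $P'$. ∎

## Appendix C: Proofs of Section 4

### C.1 Proof of Theorem 4.2

Take $L=1$ and write $\tau=\tau_r$. Replacing one record changes $\tau(w;X)$ by at most $1/n$.

**A mechanism that is private on all datasets.** Fix $0\le t<T$. Let $M_t$ run $t$ steps and compute $m=\min_{s<t}\tau(w_s;X)$, with $m=\infty$ if $t=0$. It outputs $w_t$ with probability
$$\pi(m)=\big(1+\delta^{-1}e^{-\varepsilon n(m-\sigma^2)}\big)^{-1},$$
and outputs $\bot$ otherwise. We use three facts.

- For a fixed trajectory, replacing a record changes each of $\pi$ and $1-\pi$ by a factor of at most $e^\varepsilon$.
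- If $m<\sigma^2$, then $\pi\le\delta$.
- If $m\ge2\sigma^2$, then $\pi\ge1/2$. Indeed, (3) and (4) give $\varepsilon n\sigma^2\ge\zeta b\sigma^2\log(2/\delta)\ge\log(1/\delta)$.

Consider the modified rule that computes $m$ from $X$ and always outputs $\bot$ when $m<\sigma^2$. On each trajectory, this changes the output law by at most $\delta$ in TV. The modified rule is a randomized function of the $X$-stopped transcript. By Theorem 4.1 and the first fact,
$$\mathbb P[M_t(X)\in O]\le e^\varepsilon\big(e^\varepsilon\mathbb P[M_t(X')\in O]+\delta\big)+2\delta.$$
Since $\varepsilon\le1$, the mechanism $M_t$ is $(2,5\delta)$-DP.

**An independent subsample.** Draw $X\sim\mathcal P^n$ and let $\hat w=M_t(X)$. Let $Q_i$ be the conditional law of $x_i$ given $(\hat w,x_{<i})$. For a fresh $\tilde x\sim\mathcal P$, exchanging $x_i$ with $\tilde x$ and using privacy gives
$$\mathbb P[(\hat w,x_{<i},\tilde x)\in O]\le e^2\,\mathbb P[(\hat w,x_{<i},x_i)\in O]+5\delta$$
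for every $O$. Taking the supremum over $O$, the expected mass of the positive part $(e^{-2}\mathcal P-Q_i)_+$ is at most $5e^{-2}\delta\le\delta$.

Now generate $\hat w$ first. For $i=1,\dots,n$, conditionally on all earlier variables, couple $x_i\sim Q_i$ with
$$(\iota_i,x_i^*)\sim\mathrm{Bernoulli}(e^{-2})\otimes\mathcal P,$$
placing the common mass $\min(e^{-2}\mathcal P,Q_i)$ on the event $\{\iota_i=1,\ x_i^*=x_i\}$. This preserves the law of $(\hat w,X)$. The pairs $(\iota_i,x_i^*)$ are i.i.d. and independent of $\hat w$. Except with probability $n\delta$, we have $x_i^*=x_i$ whenever $\iota_i=1$.

Given $\hat w\ne\bot$, apply Lemma A.3 to $y_i=\iota_i\nabla\ell(\hat w;x_i^*)$, using $25e^{-2}>3$ and (4). Replacing gradients by zero can only decrease $\tau$. Therefore
$$\mathbb P[\hat w\ne\bot,\ \tau(\hat w;X)<2\sigma^2]\le n\delta+1/N\le2n\delta.$$

**The first failure.** If $t$ is the first index with $\tau(w_t;X)<2\sigma^2$, then $M_t$ outputs $w_t$ with probability at least $1/2$. So this event has probability at most $4n\delta$. Summing over $t$, the run exits with probability at most $4nT\delta$, averaged over $X$.

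By Markov's inequality, with probability at least $1-\alpha$ over $X$, the exit probability given $X$ is at most $4nT\delta/\alpha$. For each such $X$, Theorem 4.1 applies to every neighbor. The resulting additive error is at most $\delta+4enT\delta/\alpha\le12nT\delta/\alpha$. ∎

### C.2 Proof of Theorem 4.5

The updates are i.i.d. Put $G=\sum_{i<n}I_ix_i=\sum_{i<n}(I_i-q)x_i$ and $v=\mathbb E\|G\|^2=q(1-q)ns^2$. Then
$$\{U_t\}_d=\pm LI_n\{Z\}_d^2+\{Z\}_d\langle G,Z\rangle,$$
and $\langle G,Z\rangle$ is independent of $\{Z\}_d$. Expanding the fourth moment of a sum of independent centered vectors gives $\mathbb E\|G\|^4\le3v^2+L^2v$.

Since $v/L^2\to\infty$, the variable $\{U_t\}_d$ has mean $\pm qL$, variance $(1+o(1))v$ and fourth moment $O(v^2)$. Moreover, $qL\sqrt{T/v}\to\mu_*/2$. Lyapunov's theorem shows that $(Tv)^{-1/2}\sum_t\{U_t\}_d$ converges to $\mathcal N(\pm\mu_*/2,1)$. This sum is the same multiple of $\{w_T\}_d$ on both datasets. ∎

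### C.3 Proof of Theorem 4.6

**Below the threshold.** The dataset is $(k-1,k^{-1/2})$-diverse everywhere. For the stated $\varepsilon$ and $\delta$,
$$\Lambda=O(\log n)=o(k\log b),\qquad H=(1-o(1))\tfrac k2\log b,\qquad\mu=n^{-1/4+o(1)},\qquad q=n^{-1/2}.$$
Thus (1) and (3) hold for large $n$, and Theorem 4.1 applies with $p=0$.

**Above the threshold.** Replace one record by $\mathbf e_{k+1}$. Let $\mathcal K$ consist of the integer vectors supported on the first $k$ coordinates, with each of those coordinates within $\sqrt b\log n$ of $b/k$. Then $|\mathcal K|\le b^{(1+o(1))k/2}$, and every element has norm at most $n$ for large $n$.

Put $\rho=n/\sqrt d\to0$. Call an update $U$ *explained* if some $G\in\mathcal K$ satisfies
$$\big|\,\|U\|^2/d-\langle G,U\rangle\big|\le\rho\,|\langle G,U\rangle|.$$
By Chebyshev's inequality, all $T$ directions satisfy $|\|Z\|^2/d-1|\le\rho$, except with probability $2/n$. On $X$, Bernstein's inequality shows that all batch gradients lie in $\mathcal K$ with probability $1-o(1)$. When both events occur, each update is explained by its own batch gradient.

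On the neighbor, the new record is sampled with probability $1-(1-q)^T\to1$. Condition on all batches, and write $U=SZ$ for the first update that uses this record. If $G$ explains $U$ and $|\|Z\|^2/d-1|\le\rho\le1/2$, then, since $S\ne0$ almost surely,
$$|S-\langle G,Z\rangle|\le4\rho\,|\langle G,Z\rangle|.$$
Given the first $k$ coordinates of $Z$, the right side is fixed and $S-\langle G,Z\rangle$ is Gaussian with variance one. The probability of this inequality is therefore at most $4\rho\,\mathbb E|\langle G,Z\rangle|\le4\rho n$. A union bound over $\mathcal K$ gives
$$4n^2|\mathcal K|/\sqrt d\le b^{-(\kappa/2-o(1))k}\to0.$$
Hence the event that every update is explained has probability tending to $1$ on $X$ and to $0$ on its neighbor. ∎
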